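# An Exponential Lower Bound for SQP Methods That Relax Only the Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP algorithm of Qi and Yang gives slack variables only to the violated constraints. We show that this can make it exponentially slow. Our problems have $N+1$ variables and $2N+3$ constraints, are linear except for one concave quadratic term, and satisfy the assumptions of their global convergence theorem. From suitable starting points, every method that enforces the linearizations of the satisfied constraints and takes steplengths at most one needs at least $2^{N-1}$ iterations to become feasible. The bound also holds for the algorithm of Qi and Yang, with its adaptive working set, for large $N$, a suitably scaled objective and matrices of norm at most $2^N$. With a moderate penalty parameter and a large enough working set, Spellucci's subproblem solves the same problems in one step. We also show that their algorithm can converge to an infeasible point under Lucidi's weak Mangasarian–Fromovitz condition. This answers their concluding question negatively for the subproblem they use.

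**Key words:** SQP method, elastic subproblem, exact penalty function, Mangasarian–Fromovitz condition, lower bound

## 1. Introduction

This paper concerns the cost of reaching a feasible point of the problem

$$(P)\qquad \min f(x)\quad \text{s.t.}\quad g(x)\le 0,$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$.

A sequential quadratic programming (SQP) method linearizes the constraints at the current point $x$, and the resulting system may have no solution. Spellucci [9] removes this difficulty by giving a slack variable to every constraint in a working set $A=\{i: g_i(x)\ge-\delta\}$:

$$\begin{array}{ll}\min & \frac12 d^THd+\nabla f(x)^Td+\tau e^Tu_A+\frac12\beta\|u_A\|^2,\\ \text{s.t.}& g_A(x)+\nabla g_A(x)^Td\le u_A,\quad u_A\ge0.\end{array}\tag{1}$$

Here $H$ is positive definite and $\tau,\beta>0$.

Qi and Yang [8] combined this idea with the differentiable exact penalty function of Lucidi [7], which Facchinei [4] had used to dispense with strict complementarity. They kept the slack variables only on the set $P$ of violated constraints. With positive weights $w_i$, their subproblem is

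$$\begin{array}{ll}\min & \frac12 d^THd+\nabla f(x)^Td+\tau w_P^Tu_P+\frac12\beta\|u_P\|^2,\\ \text{s.t.}& g_P(x)+\nabla g_P(x)^Td\le u_P,\quad u_P\ge0,\\ & g_{A\setminus P}(x)+\nabla g_{A\setminus P}(x)^Td\le0.\end{array}\tag{2}$$

They proved global convergence assuming the Mangasarian–Fromovitz condition at infeasible points. They asked whether Lucidi's weaker condition could replace it within their framework.

We show that the passage from (1) to (2) limits both the assumptions and the speed of such methods. The results are as follows.

- The weak condition is not enough. On a problem in one variable, the algorithm of [8] converges to an infeasible point from an interval of starting points (Theorem 3.2).
- Under a regularity hypothesis on the active constraints, we determine exactly when its parameter $\tau$ stays bounded from every starting point (Theorem 3.1).
- Even under the assumptions of [8], methods based on (2) can need exponentially many iterations. With a full working set this holds for all matrices, weights, merit functions and steplengths in $[0,1]$ (Theorem 4.1). With a suitably scaled objective it also holds for the algorithm of [8] itself (Theorem 4.2).
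- On the same problems, and with suitable parameters, one solution of (1) gives a global minimizer. Only one of its slack variables is nonzero (Theorem 5.1).

The closest earlier result on failure is due to Wächter and Biegler [10], for interior point methods. Our example in one variable has the same geometry as theirs. What must be added is that the shrinking working set of [8] never releases the obstructing constraint.

Exponential lower bounds go back to Klee and Minty [6]. Bach, Disser, Huiberts and Mosis [1] obtained one for the active-set method by lifting a polygonal approximation of a parabola. Jarre [5] obtained one for descent paths of Nesterov's Chebyshev–Rosenbrock function, where the function being minimized has a long valley. Our problems are instead easy for a penalty method, and the obstruction comes from the subproblem. We know of no earlier exponential separation between (1) and (2). The construction uses the sawtooth approximation of the square from Yarotsky [11], written with linear inequalities as in Beach, Hildebrand and Huchette [2]. Lifted approximations of this kind go back to Ben-Tal and Nemirovski [3].

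Section 2 recalls the algorithm. Section 3 treats the weak condition, Section 4 proves the lower bounds, and Section 5 compares the two subproblems. Section 6 contains closing remarks. The longer proofs are in Appendix A.

Norms without a subscript are Euclidean, $e$ is the vector of ones, and $e_j$ is a coordinate vector. We write

$$g_i^+=\max\{g_i,0\},\qquad \psi=\sum_i g_i^+,\qquad P(x)=\{i:g_i(x)>0\},\qquad I_0(x)=\{i:g_i(x)=0\}.$$

The argument $x$ is omitted when it is clear.

## 2. Preliminaries

Let $\mathcal F$ be the feasible set. For a parameter $\alpha>0$, put $a(x)=\alpha-\sum_i g_i^+(x)^3$ and $\mathcal A=\{x:a(x)>0\}$. Global convergence is proved in [8] under the following hypotheses.

ASSUMPTION A1. $\mathcal A$ is bounded.

ASSUMPTION A2. For $x\in\mathcal F$, the gradients $\nabla g_i(x)$, $i\in I_0(x)$, are linearly independent.

ASSUMPTION A3. For $x\in\bar{\mathcal A}\setminus\mathcal F$, some $z$ satisfies $\nabla g_i(x)^Tz<0$ for all $i\in P(x)\cup I_0(x)$.

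ASSUMPTION A4. The matrices $H$ are symmetric positive definite, and $\|H\|$, $\|H^{-1}\|$, $\beta$, $1/\beta$ are bounded by a constant $C$ throughout the run.

For $i\in P(x)$ let $v_i=g_i+\frac32\|g^+\|^2g_i^2/a$. The *weak Mangasarian–Fromovitz condition* is

$$\sum_{i\in P(x)}v_i(x)\nabla g_i(x)\ne0\qquad\text{for all }x\in\mathcal A\setminus\mathcal F.\tag{3}$$

It says that $\|g^+\|^2/a$ has no infeasible stationary point. Our examples satisfy (3) for all positive weights that are nondecreasing in $g_i$, so the particular formula for $v_i$ is immaterial.

Let $D$ be the diagonal matrix with entries $D_i=g_i^2+\sum_l (g_l^+)^3$. The multiplier function and the penalty function of [7] are given by

$$\lambda=-(\nabla g^T\nabla g+D)^{-1}\nabla g^T\nabla f,\qquad c_i=\max\{g_i,-\epsilon a\lambda_i/2\},\qquad Z(x;\epsilon)=f+\lambda^Tc+\frac{\|c\|^2}{\epsilon a}.\tag{4}$$

Under A2 the matrix in (4) is positive definite everywhere, so $\lambda$ is of class $C^1$. With $r_i=2c_i+3\|c\|^2(g_i^+)^2/a$, define

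$$DZ(x,d;\epsilon,t)=\Big(\nabla f+\nabla g\,\lambda+\frac{\nabla g\,r}{\epsilon a}\Big)^Td+\frac1t\,[\lambda(x+td)-\lambda(x)]^Tc.\tag{5}$$

The function $Z(\cdot;\epsilon)$ is $C^1$ on $\mathcal A$, and $\nabla Z^Td$ is the limit of (5) as $t\downarrow0$; see [8, Proposition 2.2].

The algorithm uses three tests:

$$w_P^Tu_P\le(1-\omega/\tau)\,w_P^Tg_P,\tag{6}$$

$$DZ(x,d;\epsilon,t)\le-\tfrac12\max\{d^THd,\|c\|^2\},\tag{7}$$

$$x+td\in\mathcal A,\qquad Z(x+td;\epsilon)\le Z(x;\epsilon)+\mu t\,DZ(x,d;\epsilon,t).\tag{8}$$

The following is Algorithm 3.1 of [8], with its steps grouped.

ALGORITHM 2.1. Choose $x=x^1\in\mathcal A$, constants $\theta,\sigma,\omega\in(0,1)$, $\mu\in(0,\frac12)$, $\sigma_1>1$, and positive initial values of $\tau$, $\gamma$ and $\epsilon=\epsilon^1$. Set $k=1$.

**Step 1.** Choose $H$ and $\beta$. Form $A$ with $\delta=\frac12\epsilon a\max\{|\lambda_i|: g_i+\epsilon a\lambda_i/2\ge0\}$, an empty maximum being zero.

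**Step 2.** Solve (2) with $w=e$, and stop if the solution is zero. While (6) fails, multiply $\tau$ by $\sigma_1$ and solve again.

**Step 3.** If $\psi\le\gamma$ and $u_P\neq0$, divide $\gamma$ by $\sigma_1$ and multiply $\tau$ by $\sigma_1$.

**Step 4.** If $(d,u_P)$ fails (6) for $w=v$, solve (2) with $w=v$. While (6) still fails, multiply $\tau$ by $\sigma_1$ and solve again. Set $t=1$.

**Step 5.** If (7) holds, go to Step 6. Otherwise multiply $\epsilon$ by $\sigma$. If now $Z(x;\epsilon)>Z(x^1;\epsilon)$, reset $x=x^1$ and go to Step 1; if not, repeat Step 5.

**Step 6.** If (8) fails, multiply $t$ by $\theta$ and go to Step 5. Otherwise set $x=x^{k+1}=x+td$, increase $k$, and go to Step 1.

Some of our results use only the last line of (2).

DEFINITION 2.1. A sequence $x^{k+1}=x^k+t^kd^k$ with $t^k\in[0,1]$ is *one-sided with tolerance* $\delta\in[0,\infty]$ if

$$g_i(x^k)+\nabla g_i(x^k)^Td^k\le0\quad\text{whenever}\quad-\delta\le g_i(x^k)\le0 .$$

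In both of our examples the iterates violate a single bound. The next lemma describes the algorithm in that situation.

LEMMA 2.1. *Let $x_0$ be a component of $x$, and let $f=\kappa x_0$ with $\kappa>0$ and $g_1=2-x_0$. At a point $x\in\mathcal A$ with $P(x)=\{1\}$ and $g_1(x)\ge1$, the following hold.*

(i) *$\lambda_1\ge\kappa\big/\big[(g_1^2+g_1^3)\big(1+\sum_i(\partial g_i/\partial x_0)^2\big)\big]$, and Step 1 gives $\delta\ge\epsilon a\lambda_1/2$.*

(ii) *$c_1=g_1$, and $|r_i|=2|c_i|\le\epsilon a|\lambda_i|$ for $i\ne1$.*

(iii) *A solution accepted in Step 2 satisfies $d_0\ge\omega g_1/\tau$, and Step 4 does not replace it.*

*Proof.* Put $W=I+\nabla g\,D^{-1}\nabla g^T$. Then $(\nabla g^T\nabla g+D)^{-1}\nabla g^T=D^{-1}\nabla g^TW^{-1}$. By the Cauchy–Schwarz inequality,

$$\lambda_1=\frac{\kappa}{D_1}\,e_0^TW^{-1}e_0\ge\frac{\kappa}{D_1\,e_0^TWe_0}.$$

Since $D_1=g_1^2+g_1^3$ and all $D_i\ge1$, this is the bound in (i). As $g_1$ and $\lambda_1$ are positive, the index 1 takes part in the maximum defining $\delta$.

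Part (ii) follows from (4) and $g_i\le0$ for $i\ne1$. For (iii), combine (6) with $u_1\ge g_1-d_0$. With one violated constraint, (6) does not depend on $w$, and it remains true when $\tau$ increases. □

## 3. The Weak Mangasarian–Fromovitz Condition

Assumption A3 is used in [8] to keep $\tau$ bounded. We first determine how much of it this purpose requires. Call $x\in\mathcal A\setminus\mathcal F$ a *trap* if, for $w=e$ or for $w=v(x)$, there are $\rho_i\ge0$ with

$$\sum_{i\in P(x)}w_i\nabla g_i(x)+\sum_{i\in I_0(x)}\rho_i\nabla g_i(x)=0.\tag{9}$$

Assumption A3 excludes all traps. Condition (3) excludes only those with $w=v$ and $\rho=0$.

THEOREM 3.1. *Suppose that A1, A2 and A4 hold, and that at each $x\in\mathcal A\setminus\mathcal F$ some $z$ satisfies $\nabla g_i(x)^Tz<0$ for all $i\in I_0(x)$. Then Algorithm 2.1 increases $\tau$ only finitely often, for every $x^1\in\mathcal A$, if and only if there is no trap.*

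The proof is in Appendix A. One might hope that under (3) the algorithm would miss the traps from almost every starting point, especially since its tolerance $\delta$ shrinks with $\epsilon$. This is not so. Consider

$$(P_*)\qquad\min x\quad\text{s.t.}\quad g_1=2-x\le0,\quad g_2=x-3\le0,\quad g_3=\tfrac12x(1-x)\le0.$$

Here $\mathcal F=[2,3]$, and A1 and A2 are clear. An infeasible point outside $(0,1)$ violates only $g_1$ or only $g_2$. On $(0,1)$ we have $g_1>g_3$ and $|g_3'|\le\frac12$. Hence $w_1g_1'+w_3g_3'\le-w_1/2$ whenever $0<w_3\le w_1$, and (3) holds. The point $0$ is nevertheless a trap.

THEOREM 3.2. *The following statements hold for $(P_*)$.*

(i) *A one-sided sequence with tolerance $\infty$ and $x^1\le0$ stays in $(-\infty,0]$.*

(ii) *Fix $\alpha>8$, the other parameters of Algorithm 2.1, and the constant in A4. There is $\eta>0$ such that, for every $x^1\in(-\eta,0)$, the algorithm generates*

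$$x^{k+1}=-\frac{(x^k)^2}{1-2x^k}.$$

*Thus it converges quadratically to the infeasible point $0$, while $\tau\to\infty$ and $\epsilon\to0$.*

The proof is also in Appendix A.

## 4. The Exponential Lower Bound

We now show that excluding traps, even by A3 itself, does not prevent an exponential iteration count. Let $N\ge1$, $h=2^{-N}$, $\kappa>0$ and $x=(x_0,\dots,x_N)$. Problem $(P_N)$ is to minimize $\kappa x_0$ subject to $g(x)\le0$, where

$$\begin{aligned}
&g_1=2-x_0,\qquad g_2=x_0-3,\qquad g_3=\frac16\Big(\sum_{j=0}^Nx_j-x_0^2-\frac{1+2h^2}{3}\Big),\\
&g_{2j+2}=\big(\tfrac12x_{j-1}-4^{-j}\big)-x_j,\qquad g_{2j+3}=-\big(\tfrac12x_{j-1}-4^{-j}\big)-x_j,\qquad j=1,\dots,N.
\end{aligned}$$

We call the constraints with $i\ge3$ the *walls*, and the set $\mathcal C$ on which they all hold the *corridor*. Define a curve $p$ by

$$p_0(s)=s,\qquad p_j(s)=\big|\tfrac12p_{j-1}(s)-4^{-j}\big|.$$

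The function $p_j$ has Lipschitz constant $2^{-j}$. For $s\ge1$ it equals $2^{-j}(s-1+2^{-j})$.

The first lemma shows that the corridor contains this curve and is very thin over $0\le x_0\le1$.

LEMMA 4.1. (i) *For every real $s$, we have $p(s)\in\mathcal C$ and $6g_3(p(s))\le-\frac34h^2$.*

(ii) *If $x\in\mathcal C$ and $0\le x_0\le1$, then $6g_3(x)\ge-h^2$. Moreover, $0\le p_j(x_0)\le4^{-j}$ and $|x_j-p_j(x_0)|\le2^{-j}h$ for all $j$.*

*Proof.* Put $q_j=2^jp_j(s)$. Then $q_j=|q_{j-1}-2^{-j}|$, so $q_j^2=q_{j-1}^2-p_{j-1}(s)+4^{-j}$. Summing over $j$ and using $\sum_{j=1}^N4^{-j}=(1-h^2)/3$, we obtain

$$6g_3(p(s))=q_N(h-q_N)-h^2.\tag{10}$$

This proves (i), because $p(s)$ satisfies the linear walls by definition.

For (ii) take $s=x_0$. By induction $0\le q_j\le2^{-j}$, so (10) is at least $-h^2$. Set

$$\zeta_j=2^j\big(x_j-|\tfrac12x_{j-1}-4^{-j}|\big)\ge0,\qquad S_j=\zeta_1+\dots+\zeta_j,\qquad \xi_j=2^j\big(x_j-p_j(x_0)\big).$$

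Then $\xi_0=0$ and $|\xi_j-\zeta_j|\le|\xi_{j-1}|$. Hence $|\xi_j|\le S_j$ and $\xi_j\ge\zeta_j-S_{j-1}$. It follows that

$$6g_3(x)-6g_3(p(x_0))=\sum_{j=1}^N2^{-j}\xi_j\ge\sum_{j=1}^N\zeta_j\Big(2^{-j}-\sum_{i=j+1}^N2^{-i}\Big)=hS_N.$$

Therefore $0\ge6g_3(x)\ge hS_N-h^2$. This gives the bound on $g_3$. It also gives $S_N\le h$, and so $|\xi_j|\le h$. □

PROPOSITION 4.1. *Problem $(P_N)$ satisfies A1, A2 and A3 for every $\alpha>0$.*

*Proof.* On $\mathcal A$ the component $x_0$ is bounded. The linear walls bound the other components from below, and $g_3$ bounds their sum from above. This proves A1.

Let $x\in\mathcal F$. By induction, $x_j\ge\frac12x_{j-1}-4^{-j}\ge p_j(x_0)>0$, so no $g_{2j+3}$ with $j\ge1$ is active. At most one of $g_1,g_2$ is active, and its gradient forms a triangular system with the $\nabla g_{2j+2}$. A linear dependence among the active gradients must therefore involve $\nabla g_3$, and we may give it the coefficient 6.

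The coefficients $\rho_j$ of the $\nabla g_{2j+2}$ then satisfy $\rho_j=1+\rho_{j+1}/2$, with $\rho_{N+1}=0$. So they are all nonzero, all $g_{2j+2}$ are active, and $x=p(x_0)$. By Lemma 4.1(i), $g_3$ is then inactive. This contradiction proves A2.

Finally let $x$ be arbitrary. Put $y_0=x_0$ and $y_j=p_j(x_0)+\eta$ for $j\ge1$. For small $\eta>0$, all walls are strictly satisfied at $y$. The walls are affine when $x_0$ is fixed, so

$$\nabla g_i(x)^T(y-x)=g_i(y)-g_i(x)<0$$

for each active or violated wall. At most one of $g_1,g_2$ is active or violated. Adding a small multiple of $\pm e_0$ to $y-x$ takes care of it, and A3 follows. □

For $x\in\mathcal C$, let $\mathcal L(x)$ be the polyhedron of points that satisfy the walls linearized at $x$. We have

$$g_3(x)+\nabla g_3(x)^T(y-x)=g_3(y)+\tfrac16(y_0-x_0)^2.\tag{11}$$

Hence $x\in\mathcal L(x)\subseteq\mathcal C$. By Lemma 4.1(i), we also have $p(x_0+h/2)\in\mathcal L(x)$.

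LEMMA 4.2. *Let $x\in\mathcal C$.*

(i) *If $y\in\mathcal L(x)$ and $0\le y_0\le1$, then $|y_0-x_0|\le h$. If also $0\le x_0\le1$, then $\|y-x\|_1\le4h$.*

(ii) *Suppose that $0\le x_0<1-h$ and $d_0\ge0$, and that $d$ satisfies the linearization of every wall with $g_i(x)\ge-4h$. Then $x+d\in\mathcal L(x)$, $d_0\le h$ and $\|d\|_1\le4h$.*

*Proof.* (i) By (11) and Lemma 4.1(ii), $(y_0-x_0)^2\le-6g_3(y)\le h^2$. If also $x_0\in[0,1]$, the same lemma and the Lipschitz bound for $p_j$ give $|y_j-x_j|\le3\cdot2^{-j}h$ for $j\ge1$. Summing proves the claim.

(ii) Let $t$ be the largest number in $[0,1]$ for which $y=x+td$ satisfies $y\in\mathcal L(x)$ and $y_0\le1$. By (i), $y_0\le x_0+h<1$ and $\|td\|_1\le4h$.

All entries of $\nabla g(x)$ have modulus at most one. So the linearization of a wall with $g_i(x)<-4h$ is strictly negative at $y$. The linearizations of the other walls hold on the whole segment from $x$ to $x+d$. Thus $t<1$ would contradict maximality. □

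THEOREM 4.1. *Let $\{x^k\}$ be a one-sided sequence for $(P_N)$ with $x^1\in\mathcal C$ and $x_0^1\le\frac12$. Assume one of the following:*

(a) *the tolerance is $\infty$;*

(b) *the tolerance is at least $2^{2-N}$, $x^1_0\ge0$, and no direction increases the linearized violation, that is, $\sum_{i\in P(x^k)}\big(g_i(x^k)+\nabla g_i(x^k)^Td^k\big)^+\le\psi(x^k)$.*

*Then $g_1(x^k)>1$ for all $k\le2^{N-1}$.*

*Proof.* We show by induction that $x^k\in\mathcal C$ and $x^k_0\le\frac12+(k-1)h$ for $k\le2^{N-1}$. Suppose that this holds for some $k<2^{N-1}$, and put $s=\max\{x_0^k,0\}$. Then $s<1-h$.

In case (a), the segment from $x^k$ to $x^k+d^k$ lies in $\mathcal L(x^k)$. By Lemma 4.2(i), it contains no point $y$ with $s+h<y_0\le1$. Hence $x^{k+1}\in\mathcal C$ and $x_0^{k+1}\le s+h$.

In case (b), only $g_1$ is violated at $x^k$, so $d_0^k\ge0$. In particular $x_0^k$ remains nonnegative along the induction, and Lemma 4.2(ii) gives the same conclusion. □

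The order of the bound is exact: the one-sided sequence $p(0),p(h/2),p(h),\dots$ reaches the solution $p(2)$ in $2^{N+2}$ steps. The nonconvex term is also necessary. For convex constraints, the step to any feasible point satisfies all the linearizations.

Theorem 4.1 does not yet cover Algorithm 2.1. That algorithm restarts, and its tolerance is proportional to $\epsilon$, which slow progress drives down. In Appendix A we show that the tolerance nevertheless stays above $4h$.

THEOREM 4.2. *Fix $\alpha>8$, the other parameters of Algorithm 2.1, and a number*

$$\kappa\ge\frac{2304\,\alpha}{\sigma(\alpha-8)}.$$

*For all sufficiently large $N$ the following holds. Apply the algorithm to $(P_N)$ from any $x^1\in\mathcal C$ with $0\le x_0^1\le\frac12$, using any $\beta>0$ and any positive definite matrices with $\|H\|\le2^N$. Then $g_1(x^k)>1$ for all $k\le2^{N-1}$, and every step in this range is computed with $\tau\ge\omega2^N$.*

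These starting points include $p(0)=(0,4^{-1},\dots,4^{-N})$. They form a set with nonempty interior, by the last part of the proof of Proposition 4.1.

## 5. Comparison with Spellucci's Subproblem

We now check that $(P_N)$ is easy once satisfied constraints may be relaxed. First, the usual measures of infeasibility decrease towards $\mathcal F$ at no less than half the rate that convexity would guarantee, independently of $N$.

PROPOSITION 5.1. *Let $-1\le x_0\le6$, and let $s$ be the point of $[2,3]$ nearest to $x_0$. Let $w_i$, $i\in P(x)$, be positive weights that are nondecreasing in $g_i(x)$. Then $p(s)\in\mathcal F$ and*

$$\sum_{i\in P(x)}w_i\nabla g_i(x)^T(p(s)-x)\le-\frac12\sum_{i\in P(x)}w_ig_i(x).$$

*Proof.* Feasibility of $p(s)$ follows from Lemma 4.1(i). For the linear constraints, $\nabla g_i^T(p(s)-x)\le-g_i(x)$.

Put $b=|s-x_0|\le3$. By (11), $\nabla g_3^T(p(s)-x)\le-g_3(x)+b/2$. So it suffices to show that $w_3b\le w_P^Tg_P$ when $3\in P(x)$. This is clear if $b\le g_3(x)$. Otherwise $b$ is the value of $g_1$ or $g_2$, and that constraint has weight at least $w_3$. □

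THEOREM 5.1. *Let $x\in\mathcal C$ with $0\le x_0\le\frac12$. Suppose that $H$ is positive definite, $\|H\|\le C$, $0<\beta\le C$, $\delta\ge1$ and $\tau\ge2\kappa+96C$. Then the solution of (1) for $(P_N)$ has $x+d=p(2)$, which is a global minimizer. Its only nonzero slack variable is $u_3$.*

*Proof.* By Lemma 4.1(ii), $0\le x_j\le\min\{\frac12,p_j(2)\}$ for $j\ge1$. Thus $g_{2j+2}(x)\ge-2x_j\ge-1$, and the working set contains $g_1$, $g_3$ and all $g_{2j+2}$.

Let $d=p(2)-x$, so that $\|d\|\le\|d\|_1\le4$. All linear constraints hold at $p(2)$, and $g_1$ and the $g_{2j+2}$ are active there. By (10) and (11), the linearization of $g_3$ takes the value

$$u_3=\tfrac16\big[(2-x_0)^2-1-h-h^2\big]\in(0,\tfrac12].$$

Set the other slack variables to zero. We verify the KKT conditions of the strictly convex program (1).

The multiplier of $g_3$ is $\tau'=\tau+\beta u_3$. We need multipliers $\rho_0$ for $g_1$ and $\rho_j$ for $g_{2j+2}$, all in $[0,\tau]$, such that

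$$y-\rho_0e_0+\sum_{j=1}^N\rho_j\big(\tfrac12e_{j-1}-e_j\big)=0,\qquad\text{where } y=Hd+\kappa e_0+\tau'\nabla g_3(x).$$

The solution of this system is $\rho_j=\sum_{i=j}^N2^{j-i}y_i$. Since $\nabla g_3(x)=\frac16(1-2x_0,1,\dots,1)^T$ and $\|Hd\|\le4C$, we get

$$\frac{\tau}{12}-8C\le\rho_j\le\frac{\tau'}{3}+\kappa+8C.$$

The hypothesis on $\tau$ places both bounds in $[0,\tau]$. Finally, $p(2)$ is feasible and has the least feasible value of $x_0$. □

The full step reduces $f+\tau\psi$ by $(\tau-\kappa)(2-x_0)$, which is at least the reduction predicted by the linear model. The same step also solves (2) with $w=e$, once a slack variable with the same cost is added for $g_3$. One slack variable therefore makes the difference between one iteration and $2^{N-1}$ iterations.

## 6. Conclusion

Restricting the slack variables to the violated constraints has two costs. The weak Mangasarian–Fromovitz condition no longer ensures convergence to a feasible point. Under the stronger Assumption A3, the number of iterations can be exponential for a linear program with one additional concave quadratic constraint. A full working set, different matrices or a different merit function removes neither difficulty.

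These are worst-case results. The starting points satisfy all the walls, the corridor is exponentially thin, and Theorem 4.1 does not cover tolerances below $2^{2-N}$. It remains open whether an exponential bound for Algorithm 2.1 survives random perturbations of the data.

## Appendix A

*Proof of Theorem 3.1.* Let $x^1$ be a trap. By (9), every feasible pair of (2) at $x^1$ satisfies

$$w_P^Tu_P\ge w_P^Tg_P-\sum_{i\in I_0}\rho_i\nabla g_i^Td\ge w_P^Tg_P.$$

So (6) never holds for this $w$, and Step 2 or Step 4 increases $\tau$ forever.

Now assume that there is no trap. We establish three facts.

(a) *The iterates lie in a compact set $K\subset\mathcal A$.* Whenever Step 1 is entered, $Z(x;\epsilon)\le Z(x^1;\epsilon)$ and $\epsilon\le\epsilon^1$. The functions $f,\lambda,c$ are uniformly bounded on $\bar{\mathcal A}$, and $\|c\|\ge\|g^+\|$. Multiplying the inequality by $\epsilon$ shows that $\|g^+\|^2/a$ is bounded along the run. Hence $a$ is bounded away from zero.

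(b) *There are $\bar\eta,\bar\tau>0$ such that the solution in Step 2 has $u_P=0$ whenever $x\in K$, $\psi(x)\le\bar\eta$ and $\tau\ge\bar\tau$.* By A2, each point of $\mathcal F$ admits a $d$ with $g+\nabla g^Td<0$. By compactness there is $\nu>0$ such that, for $x\in K$ with $\psi(x)$ small, the system $g+\nabla g^Td\le-\nu e$ has a solution of uniformly bounded norm.

This Slater condition and A4 bound the multipliers of the subproblem without slack variables by some $\bar\tau$. For $\tau\ge\bar\tau$, its solution satisfies the KKT conditions of (2) with $w=e$ and $u_P=0$.

(c) *For each $\eta>0$ there is $\tau^*(\eta)$ such that the solution of (2) passes (6), for $w=e$ and for $w=v$, whenever $x\in K$, $\psi(x)\ge\eta$ and $\tau\ge\tau^*(\eta)$.* Fix such a point $\bar x$ and one of the two weights. By Farkas' lemma, some $z$ satisfies $w_P^T\nabla g_P^Tz<0$ and $\nabla g_{I_0}^Tz\le0$ at $\bar x$. The hypothesis on $I_0$ lets us make the latter inequalities strict.

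Let $\bar d$ be a small positive multiple of $z$. Then $g_i+\nabla g_i^T\bar d$ is positive for $i\in P(\bar x)$ and negative for all other $i$, at $\bar x$ and at nearby points. At these points $\bar d$, with $\bar u_i=(g_i+\nabla g_i^T\bar d)^+$, is feasible for (2). It also satisfies $w_P^T\bar u_P\le w_P^Tg_P-\xi$ for some $\xi>0$.

A finite covering makes $\xi$ and the bound on $\bar d$ uniform. Comparing objective values in (2) and using A4, we find that the solution satisfies

$$w_P^Tu_P\le w_P^Tg_P-\xi+C_1/\tau$$

for a constant $C_1$. Since $w_P^Tg_P$ is bounded on $K$, test (6) holds for large $\tau$.

By (c), every loop in Steps 2 and 4 is finite. If $\tau$ were increased infinitely often, Step 1 would eventually be entered with $\tau\ge\max\{\omega,\bar\tau,\tau^*(\bar\eta)\}$. From then on, (b) and (c) show that only Step 3 can increase $\tau$, and only when $\bar\eta<\psi\le\gamma$. Each such increase divides $\gamma$ by $\sigma_1$, so there are finitely many. This is a contradiction. □

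*Proof of Theorem 3.2.* For $x\le0$, the linearization of $g_3$ reads

$$d\le d(x):=\frac{-x(1-x)}{1-2x}.$$

We have $x+d(x)=-x^2/(1-2x)\le0$, which proves (i). Note also that $|x|/2\le d(x)\le|x|$.

For (ii), all constants below, including those in $O(\cdot)$, depend only on the fixed parameters. We take $\eta$ small in relation to them. Lemma 2.1 applies on $J=[-\eta,0]$, where $a$ and $\lambda_1$ are bounded away from zero. Consider an iteration at $x\in[x^1,0)$ in which $g_3$ belongs to the working set.

*The direction.* If $\tau\ge1+C\eta$, the objective of (2), with $u_1=g_1-d$, is decreasing for $d\le d(x)$. The solution is then $d=d(x)$, which passes (6) for large $\tau$. Conversely, Lemma 2.1(iii) shows that acceptance requires $\tau\ge2\omega/d(x)\ge1+C\eta$. So the direction used is $d=d(x)$.

*The parameter $\epsilon$.* Let $\Theta=g_1^2/a$. On $J$, the derivative $\Theta'=-2g_1/a-3g_1^4/a^2$ is negative and bounded away from zero. By (5) and Lemma 2.1(ii), for $\epsilon\le\epsilon^1$ and $y\in J$,

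$$Z'(y;\epsilon)=\frac{\Theta'(y)}{\epsilon}+O(1),\qquad DZ(x,d;\epsilon,1)=d\Big(\frac{\Theta'(x)}{\epsilon}+O(1)\Big).\tag{12}$$

The modulus of the right side of (7) lies between $2$ and a constant. Hence there are $c_1,c_2>0$ such that (7), with $t=1$, holds if $\epsilon\le c_1d$ and fails if $\epsilon>c_2d$.

*The line search.* Once (7) holds, $\epsilon=O(\eta)$. By (12), both $Z(x+d;\epsilon)-Z(x;\epsilon)$ and $DZ(x,d;\epsilon,1)$ equal $(d/\epsilon)(\Theta'(x)+O(\eta))$. Since $\mu<\frac12$, the unit step passes (8).

No restart occurs. In the first iteration $x=x^1$. In later iterations $x>x^1$ and $\epsilon\le c_2\eta$, so that $Z(\cdot;\epsilon)$ is decreasing on $J$ by (12).

*The working set.* In the first iteration $\delta$ is at least a positive constant, while $|g_3(x^1)|\le\eta$. So $g_3$ belongs to the working set.

Suppose that it has belonged to the working set in iterations $1,\dots,k$. The steps $d^1,\dots,d^k$ decrease, and $\epsilon^1\ge\sigma c_1\eta$. Therefore $\epsilon\ge\sigma c_1d^k$ after iteration $k$. By Lemma 2.1(i), the next tolerance is at least a constant multiple of $|x^k|$. On the other hand,

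$$|g_3(x^{k+1})|\le|x^{k+1}|\le|x^k|^2.$$

So $g_3$ remains in the working set, and the induction is complete. The limits of $\tau$ and $\epsilon$ follow from $\tau\ge2\omega/d^k$ and $\epsilon\le c_2d^k$. □

*Proof of Theorem 4.2.* Put $\epsilon_*=\sigma h/(6\alpha)$, and take $N$ so large that $\epsilon_*\le\epsilon^1$. We claim that whenever Step 1 is entered with $k\le2^{N-1}$,

$$x\in\mathcal C,\qquad0\le x_0\le\tfrac12+(k-1)h,\qquad\epsilon\ge\epsilon_*.\tag{13}$$

This holds initially. Assume it at an entry with $k<2^{N-1}$. Then $x_0<1-h$, $P(x)=\{1\}$, $1\le g_1\le2$ and $\alpha-8\le a\le\alpha$.

*The working set.* We have $\sum_i(\partial g_i/\partial x_0)^2<3$, so Lemma 2.1(i) gives $\lambda_1\ge\kappa/48$. By the choice of $\kappa$,

$$\delta\ge\frac{\epsilon_*(\alpha-8)\kappa}{96}\ge4h.$$

*The direction.* Let $d$ be the direction accepted in Step 2. By Lemma 2.1(iii), it is the one used in the line search, and $d_0\ge\omega/\tau>0$. Lemma 4.2(ii) now gives

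$$x+d\in\mathcal L(x),\qquad d_0\le h,\qquad\|d\|_1\le4h.\tag{14}$$

In particular $\tau\ge\omega2^N$.

We also need a lower bound for $d_0$. The direction $\bar d=p(x_0+h/2)-x$, with slack $g_1-h/2$, is feasible for (2). By Lemma 4.2(i), $\frac12\bar d^TH\bar d\le8\cdot2^Nh^2=8h$. If $d_0\le h/2$, comparing objective values yields

$$(\tau-\kappa)(h/2-d_0)\le8h.$$

For large $N$ we have $\tau-\kappa\ge32$. Hence $d_0\ge h/4$ in all cases.

*The parameter $\epsilon$.* On the segment from $x$ to $x+d$ we have $g_1\ge1$, so the inverse matrix in (4) has norm at most one. On this segment the $g_i$ and their first and second partial derivatives are bounded by an absolute constant. Consequently $\|\lambda\|$ and $\|\nabla\lambda\|$ are bounded there by a polynomial in $N$.

Suppose that $\epsilon\le h/(6\alpha)$, and write $o(1)$ for quantities bounded by $h$ times a fixed polynomial in $N$. Lemma 2.1(ii) and (14) give

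$$\|c\|^2\le4+o(1),\qquad d^THd\le16h.$$

They also show that every term of (5) is $o(1)$, uniformly in $t\in(0,1]$, except the one containing $r_1$. Since $r_1\ge2g_1\ge2$ and $\nabla g_1^Td=-d_0$,

$$DZ(x,d;\epsilon,t)\le-\frac{2d_0}{\epsilon\alpha}+o(1)\le-3+o(1).$$

The right side of (7) is at least $-2-o(1)$, so (7) holds when $N$ is large. Thus $\epsilon$ is reduced only while it exceeds $h/(6\alpha)$, and it stays above $\epsilon_*$.

At the next entry to Step 1, either $x$ has been reset to $x^1$, or $k$ has increased and $x$ has been replaced by $x+td$ with $t\in(0,1]$. In the first case (13) is immediate, and in the second it follows from (14). This proves the claim. Hence $x_0^k\le1-h$, and so $g_1(x^k)>1$, for all $k\le2^{N-1}$. □
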